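# CONSERVATION LAW CONSTRAINED OPTIMIZATION WITHOUT ONE-SIDED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider objective functions that depend on the entropy solution of a scalar conservation law in one space dimension. For piecewise linear flux functions and Riemann data they are known to have one-sided derivatives with respect to the data, even without convexity. We show that this can fail if either restriction is dropped. For a class of piecewise linear fluxes we construct smooth data and a smooth direction along which the objective follows a prescribed function such as $\delta\sin\log|\delta|$. For smooth fluxes that satisfy explicit chord conditions we construct smooth data at which a one-sided derivative of the solution fails to exist, even as a distribution. These fluxes include polynomials, and in the $C^2$ norm they are open and dense among the fluxes whose second derivative has a zero. For a special smooth flux the same failure occurs with piecewise constant data.

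**Mathematics Subject Classification.** 35L65, 35F21, 49K40.

**Keywords and phrases.** Sensitivity calculus, non-convex flux, shock splitting, front-tracking.

## 1. INTRODUCTION

Optimality conditions and descent methods for conservation laws rely on directional derivatives of the objective function. Shocks move when the data are changed, so the solution is in general not differentiable in $L^1$. The usual remedy is to differentiate it in a weak sense, or to differentiate only integrals of the state.

Gugat, Herty, Klar and Leugering [10] carried this out for Riemann data and piecewise linear fluxes, the setting of Dafermos' front-tracking method [8]. They made no convexity assumption. They showed that the one-sided derivatives of the objective exist, although they may differ, and gave formulas for them. One of their cases occurs only for non-convex fluxes: the chord of a shock touches the graph of the flux at an interior state $\bar u$, and an arbitrarily small change of the data splits the shock.

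We ask whether one-sided differentiability is a property of the equation, or only of this piecewise linear and piecewise constant setting. We show that it is not a property of the equation, and that the state $\bar u$ is responsible. One-sided derivatives can fail to exist in each of the following situations:

- a piecewise linear flux (three breakpoints suffice) and $C^\infty$ data;
- a smooth flux from an explicit open set, which contains polynomials, and $C^\infty$ data;
- a suitable $C^\infty$ flux and piecewise constant data.

In each case the failure is visible in the sense of distributions and persists for all large times.

The earlier positive results for general data that we know of assume convexity. Bouchut and James [3] treat the weak derivative with respect to the initial data. Bressan and Guerra [5] and Ulbrich [17] prove shift differentiability, and Esteve-Yagüe and Zuazua [9] treat convex Hamilton–Jacobi equations. Piecewise regular solutions of systems are studied in [4, 6]. To our knowledge, no one-dimensional scalar example without one-sided weak derivatives has been given.

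Our constructions use several classical ingredients. These are the wave patterns of non-convex laws [1, 8], the decay of a small mass into a weak shock [13], and flat functions as a source of irregular behavior for smooth data, as in Schaeffer [16]. A splitting shock records a running maximum, an operation whose directional derivatives are studied in [14]. Roos [15] used shocks on the border of admissibility for a different purpose, to separate viscosity solutions from variational solutions.

Section 2 recalls what we need about the Cauchy problem, and Section 3 states the results. Sections 4 and 5 contain auxiliary lemmas. The piecewise linear case is proved in Section 6 and the two smooth cases in Section 7. Section 8 gives examples and the density statement, and Section 9 is a summary.

## 2. CAUCHY PROBLEM

Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz. We consider entropy solutions, in the sense of Kruzkov [12], of

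$$y_t+f(y)_x=0,\qquad y(x,0)=u_0(x).\tag{1}$$

We construct them through their potentials, which satisfy

$$Y_t+f(Y_x)=0.\tag{2}$$

A *solution* of (2) is a viscosity solution, and a *classical solution* is a solution of class $C^1$. The following facts are known: see [11] for (a), [7] for (b), and [2] for (c).

**Lemma 2.1.** *For every Lipschitz function $Y_0$, equation (2) has a unique Lipschitz solution $Y(\cdot,t)=S_tY_0$ with initial value $Y_0$.*

*(a) $Y_x$ is the entropy solution of (1) with $u_0=Y_0'$.*

*(b) A Lipschitz subsolution that is initially below a Lipschitz supersolution stays below it. In particular, $S_t$ is monotone and does not increase distances in the supremum norm. The speed of propagation is at most the Lipschitz constant of $f$ on an interval containing the slopes of the data.*

*(c) If $Y_0$ is convex with slopes in $[p_1,p_2]$ and has the Legendre transform $Y_0^*$, then*

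$$S_tY_0(x)=\sup_{p_1\le p\le p_2}\{px-Y_0^*(p)-tf(p)\}.\tag{3}$$

For $p\ne p'$ let $f_{p,p'}$ be the affine function that agrees with $f$ at $p$ and $p'$, and let $D(p,p')$ be its slope. We write $(p,p')$ for the jump with left state $p$ and right state $p'$.

**Definition 2.2.** The *defect* of the jump $(p,p')$ is the maximum of

$$\operatorname{sgn}(p'-p)\,\big(f_{p,p'}(u)-f(u)\big)$$

over the closed interval between $p$ and $p'$. The jump is *admissible* if its defect is zero. For $f\in C^1$ it is *strict* if the displayed expression is negative on the open interval and $f'(p)>D(p,p')>f'(p')$.

A strict jump remains strict under small changes of $p$ and $p'$, and under small changes of $f$ in $C^1$.

## 3. MAIN RESULT: OBJECTIVE FUNCTIONS WITHOUT ONE-SIDED DERIVATIVES

Let $w$ be bounded with compact support, and let $y^\delta$ be the solution of (1) with initial data $u_0+\delta w$. For $g\in C^1(\mathbb R)$, $x_1<x_2$ and $T>0$ we consider the objective function of [10],

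$$h(\delta)=I(u_0+\delta w)=\int_{x_1}^{x_2}g\big(y^\delta(x,T)\big)\,dx.\tag{4}$$

Let $\mathcal H$ be the class of functions $H$ on $(-1,1)$ that vanish at $0$, are smooth elsewhere, and satisfy

$$|H^{(j)}(\delta)|\le c_j|\delta|^{1-j},\qquad j=0,1,2,\dots\tag{5}$$

An example is $\delta\sin\log|\delta|$, which has neither one-sided derivative at $0$.

**Theorem 3.1 (piecewise linear flux, smooth data).** *Let $f$ be continuous and piecewise linear with finitely many breakpoints. Let $u_l<\bar u<u_r$ and $D=D(u_l,u_r)$. Assume that*

*(P1) $f\ge f_{u_l,u_r}$ on $[u_l,u_r]$, with strict inequality on $(u_l,\bar u)$ and equality at $\bar u$;*

*(P2) $D<f'_-(u_l)<f'_+(u_l)$.*

*Put $\gamma=(u_r-\bar u)/(u_r-u_l)$, and let $H\in\mathcal H$ satisfy $0<H'(\delta)<1$ for $\delta\neq0$.*

*Then there are $u_0\in C^\infty(\mathbb R)$, constant near $\pm\infty$, a function $0\le w\in C_c^\infty(\mathbb R)$, and numbers $T_0,\delta_0>0$ and $X_l<X_r$ with the following property. For $T\ge T_0$ and $|\delta|\le\delta_0$, the function $y^\delta(\cdot,T)$ consists of the constant states $u_l,\bar u,u_r$, separated by fronts at*

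$$DT+X_l-\frac{\delta-\gamma H(\delta)}{\bar u-u_l}\qquad\text{and}\qquad DT+X_r-\frac{H(\delta)}{u_r-u_l}.\tag{6}$$

*If $(x_1,x_2)$ contains $DT+X_l$ and $DT+X_r$, then for small $|\delta|$*

$$h(\delta)-h(0)=\frac{g(\bar u)-g(u_l)}{\bar u-u_l}\,\big(\delta-\gamma H(\delta)\big)+\frac{g(u_r)-g(\bar u)}{u_r-\bar u}\,\gamma H(\delta).\tag{7}$$

*Every function in $\mathcal H$ coincides near $0$ with $h-h(0)$ for a suitable choice of $H$ and $g$.*

Condition (P1) is the contact situation behind formula (14) of [10]. Condition (P2) adds that $u_l$ is a convex breakpoint, and that the characteristics of nearby states run into the shock.

For smooth $f$ we use the following conditions on states $b<a<u_l<\bar u<q<v<u_r$.

- **(S1)** $f>f_{u_l,u_r}$ on $(u_l,u_r)\setminus\{\bar u\}$, with equality at $\bar u$. Moreover $f''(\bar u)>0$ and $f'(u_l)>D(u_l,u_r)>f'(u_r)$.
- **(S2)** The jumps $(a,b)$, $(b,u_l)$ and $(u_r,v)$ are strict.
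- **(S3)** On $[a,u_l)$ the graph of $f$ lies strictly above its tangent at $u_l$. On $[a,v]\setminus\{q\}$ it lies strictly above its tangent at $q$, and $f''(q)>0$.
- **(S4)** $f''(u_l)>0>f''(u_r)$.

Define

$$\theta(s)=\frac12+\frac14\sin\log\log\frac1{|s|},\qquad 0<|s|<1.\tag{8}$$

**Theorem 3.2 (smooth flux, smooth data).** *Let $f\in C^\infty(\mathbb R)$ satisfy (S1)–(S4). Then there are $u_0\in C^\infty(\mathbb R)$, constant near $\pm\infty$, a function $0\le w\in C_c^\infty(\mathbb R)$, a nonempty sector*

$$\Sigma=\{(x,t):\ t>T_0,\ \ s_1<(x-X_0)/(t-T_0)<s_2\}$$

*and a continuous function $\Lambda:\Sigma\to(0,\infty)$ such that*

$$\int_x^\infty\big(y^\delta(z,t)-y^0(z,t)\big)\,dz=\Lambda(x,t)\,\theta(\delta)\,\delta+o(\delta)\qquad(\delta\downarrow0),\tag{9}$$

*locally uniformly in $\Sigma$. The values of $u_0$ can be kept in any given neighborhood of $[b,u_r]$.*

*Hence for every $T>T_0$ the quotient $(y^\delta-y^0)(\cdot,T)/\delta$ has no limit in $\mathcal D'(\mathbb R)$ as $\delta\downarrow0$. If $g(u)=u$, $(x_1,T)\in\Sigma$ and $x_2$ is large, then $h$ has no right-hand derivative at $0$.*

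**Theorem 3.3 (smooth flux, piecewise constant data).** *There are a flux $f\in C^\infty(\mathbb R)$, a piecewise constant $u_0$ with at most six jumps, and a positive multiple $w$ of the characteristic function of a bounded interval, for which (9) and its two consequences hold.*

Call $f\in C^\infty([m,M])$ *regular* if $(y^\delta-y^0)(\cdot,T)/\delta$ converges in $\mathcal D'(\mathbb R)$ as $\delta\downarrow0$, for all $T>0$, all $w\in C_c^\infty$ and all smooth $u_0$ with values in a compact subset of $(m,M)$.

**Corollary 3.4.** *Equip $C^\infty([m,M])$ with the $C^2$ norm. The fluxes that satisfy (S1)–(S4) with states in $(m,M)$ form an open set. This set contains polynomials and is dense among the fluxes whose second derivative has a zero. Consequently, the interior of the set of regular fluxes consists exactly of the uniformly convex and the uniformly concave fluxes.*

**Remark 3.5.** The three proofs share one idea. A large shock reaches the threshold of splitting at $\bar u$. The splitting is triggered by a weak shock whose strength on arrival tends to zero with $\delta$. The perturbation therefore advances the splitting by a time much longer than $\delta$. The splitting freezes a value of the potential, and this value depends on the ratio of two quantities that both vanish at the threshold. Smoothness does not prevent this ratio from oscillating.

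In the proofs we replace $f(u)$ by $f(u+\bar u)-f(\bar u)-Du$, where $D=D(u_l,u_r)$. This replaces $y(x,t)$ by $y(x+Dt,t)-\bar u$. Writing $\ell$ and $r$ for the new values of $u_l$ and $u_r$, we then have

$$\ell<\bar u=0<r,\qquad f(\ell)=f(0)=f(r)=0,\qquad f\ge0\text{ on }[\ell,r],\qquad\gamma=\frac r{r-\ell}.$$

We also shift time so that the threshold is reached at $t=0$. The initial time is then negative.

## 4. PIECEWISE CLASSICAL SOLUTIONS

Suppose that two classical solutions $P,Q$ with $P_x\ne Q_x$ agree along a curve $x=\xi(t)$. Differentiation along the curve gives

$$\dot\xi=D(P_x,Q_x),\qquad\frac d{dt}P(\xi(t),t)=-f_{P_x,Q_x}(0).\tag{10}$$

The first lemma is the usual admissibility criterion with an error term.

**Lemma 4.1.** *Let $V$ be Lipschitz on $\mathbb R\times[t_1,t_2]$ and let $\varepsilon\ge0$. Assume that near each point with $t_1<t<t_2$ one of the following holds:*

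- *$V$ is a solution;*
- *$V$ is the maximum or the minimum of two classical solutions, and the jumps of $V_x$ have defect at most $\varepsilon$.*

*Then $|V(\cdot,t)-S_{t-t_1}V(\cdot,t_1)|\le\varepsilon(t-t_1)$ for $t_1\le t\le t_2$.*

*Proof.* Let $V=\max(P,Q)$ near a point. If $P\ne Q$ or $P_x=Q_x$ there, then $V$ is differentiable at this point and satisfies (2). Otherwise no smooth function touches $V$ from above. If $\phi$ touches $V$ from below, its gradient is a convex combination of the gradients of $P$ and $Q$. Hence

$$\phi_t+f(\phi_x)=f(\phi_x)-f_{P_x,Q_x}(\phi_x)\ge-\varepsilon.$$

The case of a minimum is symmetric. Thus $V+\varepsilon(t-t_1)$ is a supersolution and $V-\varepsilon(t-t_1)$ is a subsolution. Now apply Lemma 2.1(b). □

The second lemma states that a strict shock absorbs small changes of the potential near its starting point.

**Lemma 4.2.** *Let $f\in C^\infty$. Let $P,Q$ be smooth on an open interval $U'\ni z$, with $P(z)=Q(z)$, and let the jump $(P'(z),Q'(z))$ be strict. Write $\diamond$ for the maximum if $P'(z)<Q'(z)$ and for the minimum otherwise.*

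*Given $t_0,L>0$, there are an open interval $U$ with $z\in U\subset U'$ and a number $\varepsilon>0$ with the following property. Let $Y_0$ have Lipschitz constant at most $L$ and equal $(P-\delta_1)\diamond(Q-\delta_2)$ on $U'$, where $|\delta_1|,|\delta_2|\le\varepsilon$. If $\tilde Y_0$ is Lipschitz, equals $Y_0$ outside $U$ and satisfies $|\tilde Y_0-Y_0|\le\varepsilon$, then $S_{t_0}\tilde Y_0=S_{t_0}Y_0$.*

*Proof.* We may decrease $U'$ and $t_0$. Let $\sigma=D(P'(z),Q'(z))$. Choose $c>0$ and open intervals $J_P\ni P'(z)$ and $J_Q\ni Q'(z)$ such that $f'>\sigma+2c$ on $J_P$ and $f'<\sigma-2c$ on $J_Q$. We also require that all jumps from $J_P$ to $J_Q$ are strict, with speed within $c$ of $\sigma$.

After decreasing $U'$, extend $P$ and $Q$ to smooth functions on $\mathbb R$ that are affine near $\pm\infty$ and have slopes in $J_P$ and $J_Q$. Let $t_0$ be so small that the solutions with these data remain smooth up to time $2t_0$. Let $\beta\ge0$ be smooth, supported in $|x-z|<ct_0/2$, and equal to $1$ on an open interval $U\ni z$.

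Let $\varepsilon$ be small and $|s|\le\varepsilon$. The data $P-\delta_1+s\beta$ and $Q-\delta_2+s\beta$ have classical solutions $P^s$ and $Q^s$ up to time $t_0$, with slopes in $J_P$ and $J_Q$. By Lemma 4.1, $P^s\diamond Q^s$ is a solution. Its shock starts within $ct_0/2$ of $z$, so at time $t_0$ it lies in the interval

$$|x-z-\sigma t_0|\le\tfrac32ct_0.$$

At that time, the characteristics of $P^s$ that start in the support of $\beta$ lie to the right of this interval, and those of $Q^s$ lie to its left. Therefore $(P^s\diamond Q^s)(\cdot,t_0)$ does not depend on $s$.

If $t_0$ is small in terms of $U'$ and $L$, the finite speed of propagation shows that $S_{t_0}(Y_0+s\beta)$ does not depend on $s$ either. The assertion follows from $Y_0-\varepsilon\beta\le\tilde Y_0\le Y_0+\varepsilon\beta$. □

## 5. FLAT FUNCTIONS AND THEIR INVERSES

A smooth function is *flat* at a point if it vanishes there together with all its derivatives. Put

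$$\rho(s)=\operatorname{sgn}(s)\,e^{-1/|s|},\qquad\omega(s)=\rho^{-1}(s)=\frac{\operatorname{sgn}(s)}{\log(1/|s|)},\qquad\rho(0)=\omega(0)=0.$$

**Lemma 5.1.**

*(a) If $H\in\mathcal H$, then $H\circ\rho$ is smooth, and flat at $0$.*

*(b) Let $k>0$, and let $\psi$ be $k\theta\omega$ or $k(1-\theta)\omega$, with $\psi(0)=0$. Then $\psi$ is odd and continuous, and $\psi'>0$ away from $0$. Its inverse is smooth, and flat at $0$.*

*(c) If $s,s'\downarrow0$ and $\log s'\sim\log s$, then $\omega(s')\sim\omega(s)$ and $\theta(s')\sim\theta(s)$. Moreover, as $s\downarrow0$,*

$$\int_0^s\omega\sim s\,\omega(s),\qquad\int_0^s\theta\omega\sim s\,\theta(s)\,\omega(s).$$

*Proof.* (a) Each derivative of $H\circ\rho$ is a sum of terms $H^{(j)}(\rho)\,\rho^{(n_1)}\cdots\rho^{(n_j)}$. By (5), each term is $O(|\rho(s)|\,|s|^{-n})$ for some $n$.

(b) We have $\psi=\chi\circ\omega$ with

$$\chi(z)=kz\Big(\frac12\pm\frac14\sin\log\frac1{|z|}\Big).$$

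Here $\chi'\ge k(2-\sqrt2)/4>0$ and $\chi(e^{2\pi}z)=e^{2\pi}\chi(z)$. The inverse $\chi^{-1}$ has the same scaling property. Hence $|\chi^{-1}(z)|$ is comparable to $|z|$, and the derivatives of $\chi^{-1}$ grow at most like powers of $1/|z|$. So $\psi^{-1}=\rho\circ\chi^{-1}$ is smooth, and flat at $0$.

(c) The first statement follows from the definitions. For the integrals, substitute $s'=\sigma s$ with $0<\sigma<1$ and use dominated convergence. This applies because $\omega$ is increasing and $\frac14\le\theta\le\frac34$. □

## 6. PROOF OF THEOREM 3.1

Put $\lambda_1=f'_-(\ell)$ and $\lambda_2=f'_+(\ell)$, so that $0<\lambda_1<\lambda_2$. Fix $0<\eta<|\ell|$ so small that

$$f(\ell+z)=\max(\lambda_1z,\lambda_2z)\qquad\text{for }|z|\le\eta.$$

For $0\le z\le\eta$ the jump $(\ell-z,r)$ is admissible, since its chord has slope in $[0,\lambda_1)$ and is non-positive on $[\ell,r]$. The jump $(0,r)$ is admissible by (P1).

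The function $f(u)/|u|$ increases from $0$ on a right neighborhood of $\ell$ and is bounded away from zero on the rest of $(\ell,0)$. After decreasing $\eta$, the jumps $(\ell+z,0)$ with $0\le z\le\eta$ are therefore admissible as well.

### 6.1. The data

The initial time is $t=-1$. Let $\zeta(s)=-H(\rho(s))/(r-\ell)$. We define a function $P$ near $-\lambda_1$ and $-\lambda_2$ by

$$\begin{aligned}P\big(-\lambda_1+\lambda_1s+\zeta(s)\big)&=-H(\rho(s)),\\ P\big(-\lambda_2+\lambda_2s+\zeta(s)\big)&=\rho(s)-H(\rho(s))\end{aligned}\tag{11}$$

for small $|s|$. By Lemma 5.1(a), the arguments are local diffeomorphisms, and $P$ is smooth and flat at both points. Since $0<H'<1$, the function $P$ is strictly decreasing near $-\lambda_1$ and strictly increasing near $-\lambda_2$.

Let $z_*=-(\lambda_1+\lambda_2)/2$. After shrinking the two neighborhoods, extend $P$ to a smooth function on $\mathbb R$ such that

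- $0\le P'<\eta$ on $(-\infty,z_*]$ and $-\eta\le P'\le0$ on $[z_*,\infty)$;
- $P$ equals a constant $P_\infty<0$ near $-\infty$;
- $P'=-\eta$ on $[-\lambda_1/2,\infty)$.

Choose $0\le w\in C_c^\infty$ with $\int w=1$, supported in a compact subinterval of $(-\lambda_2,z_*)$ on which $P'>0$. Put

$$P^\delta(x)=P(x)-\delta\int_x^\infty w.$$

For small $|\delta|$ the derivative of $P^\delta$ satisfies the same bounds as $P'$.

The function $V_0^\delta=\max(\ell x+P^\delta,\,rx)$ has exactly one corner. Since $P(-\lambda_1)=0$ and $\eta<r-\ell$, this corner lies to the right of $-\lambda_1/2$. Near it, $V_0^\delta$ is independent of $\delta$ and equals the maximum $Z$ of two affine functions with slopes $p_1=\ell-\eta$ and $p_2=r$.

We remove the corner. Let $\tilde Z$ be the convolution of $Z$ with an even mollifier of radius $\varepsilon$. It is smooth and convex, and it equals $Z$ at distance at least $\varepsilon$ from the corner. Translate the corner to the origin for the moment. On $[p_1,p_2]$ we then have

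$$0\ge\tilde Z^*(p)\ge-\varepsilon\operatorname{dist}(p,\{p_1,p_2\}),\qquad f(p)-f_{p_1,p_2}(p)\ge c\operatorname{dist}(p,\{p_1,p_2\})$$

with some $c>0$. For $t\ge\varepsilon/c$ the supremum in (3) is therefore attained at $p_1$ or $p_2$, and $S_t\tilde Z=S_tZ$.

For small $\varepsilon$, the finite speed of propagation shows that replacing $Z$ by $\tilde Z$ in $V_0^\delta$ does not change the solution after a short time. The derivative of the modified potential is $u_0+\delta w$ with a smooth $u_0$. It thus suffices to compute the solution $V^\delta$ with initial value $V_0^\delta$.

### 6.2. The solution before the splitting

Define

$$\begin{aligned}A(x,t)&=\ell x+P\big(\max\{x-\lambda_1(t+1),\,z_*\}\big),\\ B(x,t)&=\ell x+P^\delta\big(\min\{x-\lambda_2(t+1),\,z_*\}\big).\end{aligned}$$

Since $P'(z_*)=0$, these are classical solutions. They satisfy

$$\ell-\eta\le A_x\le\ell\le B_x\le\ell+\eta,$$

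and $\min(A,B)=\ell x+P^\delta$ at $t=-1$.

Let $\xi(t)$ be the unique root of $A(x,t)=rx$, and put $G(t)=(B-A)(\xi(t),t)$. By (10) we have $0\le\dot\xi<\lambda_1$. Both functions $\xi(t)-\lambda_i(t+1)$ thus decrease, and $G$ is non-increasing. For small $|t|$, (11) gives

$$\xi(t)=\zeta(-t),\qquad G(t)=\rho(-t)-\delta.$$

Define $t_\delta$ by $\rho(-t_\delta)=\delta$. Then $G>0$ on $[-1,t_\delta)$ and $G(t_\delta)=0$.

For $t<t_\delta$, the function $\max(\min(A,B),rx)$ equals $\max(A,rx)$ near $\xi(t)$, where it has the admissible jump $(A_x,r)$. Any other jump leads from $B_x$ down to $A_x$ and is admissible, because $f$ is convex on $[\ell-\eta,\ell+\eta]$. By Lemma 4.1,

$$V^\delta=\max(\min(A,B),\,rx)\qquad\text{for }-1\le t\le t_\delta.$$

### 6.3. The solution after the splitting

At the point $(\xi(t_\delta),t_\delta)$ the functions $A$, $B$ and $rx$ have the common value

$$\mu=r\,\xi(t_\delta)=-\gamma H(\delta).$$

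In the variable $x$, the difference $B-A$ is non-decreasing and $B$ is decreasing. Hence $V^\delta=\max(B,\mu,rx)$ at time $t_\delta$.

This formula remains valid for $t>t_\delta$. Indeed, the constant $\mu$ is a classical solution. Since $P^\delta$ is non-decreasing on $(-\infty,z_*]$ and strictly increasing near $-\lambda_2$, we have $B(\xi(t_\delta),t)<\mu$. So there are two separate corners. Their jumps $(B_x,0)$ and $(0,r)$ are admissible, and Lemma 4.1 applies.

The non-constant part of $P^\delta$ moves to the right with speed $\lambda_2$. For large $t$, uniformly in small $\delta$, we obtain

$$V^\delta(x,t)=\max\big(\ell x+P_\infty-\delta,\ -\gamma H(\delta),\ rx\big).$$

The corners are at $(\delta-\gamma H(\delta)-P_\infty)/\ell$ and $-H(\delta)/(r-\ell)$. This proves (6), and (7) follows by integration.

Finally, let $\tilde H\in\mathcal H$ and $n>\sup|\tilde H'|$. Put $H=(\tilde H+n\delta)/(2n)$, so that $0<H'<1$. The two difference quotients of $g$ in (7) can be prescribed freely. We choose them so that the right-hand side of (7) equals $-n\delta+2nH=\tilde H$. □

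## 7. PROOF OF THEOREMS 3.2 AND 3.3

Let $f\in C^\infty$ satisfy (S1)–(S3), and put

$$\lambda=f'(\ell)>0,\qquad\nu=-f'(r)>0,\qquad k=\frac{r\lambda}{|\ell|\nu},\qquad\kappa=\tfrac14\min(\lambda,\nu).$$

We treat two cases together.

**Case I (Theorem 3.2).** Condition (S4) holds. We put $\iota=1$ and $\psi=k(1-\theta)\omega$.

**Case II (Theorem 3.3).** We put $\iota=0$ and $\psi=k\theta\omega$, and we assume that

$$f'(\ell+z)=\lambda+\rho(z),\qquad f'(r+z)=-\nu-\psi^{-1}(z)\tag{12}$$

for small $|z|$. Such a flux is constructed in Section 8.2.

Let $J_l=[\ell-\eta,\ell+\eta]$, $J_r=[r-\eta,r+\eta]$ and $d=\ell+\eta$. In both cases we can fix $\eta>0$ so small that $a<\ell-\eta$, $d<0$, $v<r-\eta$, and the following hold.

(i) On $J_l$ the function $f'$ is strictly increasing and at least $\lambda/2$. On $J_r$ it is strictly decreasing and at most $-\nu/2$. Moreover $|D(p,p')|\le\kappa/2$ on $J_l\times J_r$.

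(ii) The jump $(b,d)$ and all jumps $(p',v)$ with $p'\in J_r$ are strict.

(iii) For every $p\in J_l$, the tangent at $p$ lies below the graph of $f$ on $[a,d]$.

By (S1) there is $c>0$ with

$$f(u)\ge cu^2\qquad\text{on }[d,r-\eta].\tag{13}$$

Expanding $f_{p,p'}(0)=(p'f(p)-pf(p'))/(p'-p)$ gives

$$f_{\ell+z,\,r+z'}(0)=\gamma\lambda\,(z-z'/k)+O(z^2+z'^2).\tag{14}$$

### 7.1. The building blocks

The initial time is $-2\tau_0$. In Case II we take $\tau_0=1$, and in Case I we fix $\tau_0$ below. For $t<0$ we write $\tau=-t$. The cone

$$K=\{(x,t):\ -2\tau_0\le t<0,\ |x|\le\kappa\tau\}$$

lies strictly between the lines $x=\lambda t$ and $x=-\nu t$.

**The solutions $A$ and $C$.** We construct solutions with slopes in $J_l$ and $J_r$, respectively, normalized by $A(0,0)=C(0,0)=0$.

In Case I we prescribe

$$A_x(z,0)=\ell-\omega(z),\qquad C_x(z,0)=r+\psi(z)$$

for small $|z|$. We continue these profiles monotonically, smoothly away from $0$, and constant near $\pm\infty$, with values in the interiors of $J_l$ and $J_r$. We then solve backwards along characteristics. These do not cross for $t\le0$, because $f'(A_x(z,0))$ and $f'(C_x(z,0))$ are non-increasing in $z$.

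The resulting solutions are smooth for $t<0$. This is clear away from the characteristics through the origin. Near them the state $p$ is determined by

$$x=\rho(\ell-p)+tf'(p)\qquad\text{or}\qquad x=\psi^{-1}(p-r)+tf'(p).$$

By Lemma 5.1 the right-hand sides are smooth in $p$. Their derivatives at $p=\ell$ and $p=r$ are $tf''(\ell)$ and $tf''(r)$, which are nonzero by (S4). Thus $A$ and $C$ are smooth for $t<0$ and of class $C^1$ up to $t=0$.

In Case II we take $A=\ell x$. We let $C$ be the potential of the rarefaction wave from $r+\eta$ to $r-\eta$ centered at $(2\nu,-2)$. It is classical for $t>-2$. By (12), near the origin

$$C_x=r+\psi\Big(\frac{-\nu t-x}{t+2}\Big).$$

In both cases $A=\ell x$ on the line $x=\lambda t$, and $A_x\le\ell$ to the right of it.

Let $(x,t)\in K$. In Case I, the characteristics of $A$ and $C$ through this point reach $t=0$ at positions comparable to $\tau$ and $-\tau$, respectively. In Case II the argument of $\psi$ above is comparable to $\tau$ when $\tau$ is small. Lemma 5.1(c) gives, uniformly in $K$ as $\tau\to0$,

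$$A_x=\ell-\iota\,\omega+o(\omega),\qquad C_x=r+k(\theta-\iota)\,\omega+o(\omega).\tag{15}$$

Here and below, $\omega$ and $\theta$ without argument are evaluated at $\tau$. By (14),

$$f_{A_x,C_x}(0)=-\gamma\lambda\,\theta\omega+o(\omega).\tag{16}$$

We claim that the jump $(A_x,C_x)$ is strict throughout $K$. By (i), the difference $f-f_{A_x,C_x}$ has positive derivative on $J_l$ and negative derivative on $J_r$. It remains to show that it is positive on $[d,r-\eta]$.

In Case II the chord is negative there, since $A_x=\ell$ and $C_x>r$ in $K$. In Case I the chord has slope $O(\omega)$, so (13) and (16) give the claim for small $\tau$. In this case $A$ and $C$ do not depend on $\tau_0$, and we now fix $\tau_0$ so small that the claim holds in all of $K$.

Let $\xi(t)$ be the unique root of $A=C$. By (10) and (i), $|\xi(t)|\le\kappa\tau/2$.

**The solution $B$.** Let $t_*=-\tau_0$ and $x_*=\lambda t_*$. Define

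$$\Pi_p(x,t)=\ell x_*+p(x-x_*)-f(p)(t-t_*),\qquad B=\max_{a\le p\le d}\Pi_p\quad(t\ge t_*).$$

By (3), $B$ is the solution with the value $\max(\Pi_a,\Pi_d)$ at time $t_*$. It is decreasing in $x$. By (iii), it is classical in the region

$$t>t_*,\qquad x-x_*>f'(\ell-\eta)(t-t_*),$$

where $B_x\in J_l$ is given by

$$f'(B_x)=\min\Big\{f'(d),\ \lambda+\frac{x-\lambda t}{t-t_*}\Big\}.$$

This region contains all points with $t>t_*$ and $x\ge\lambda t$, in particular the origin. We have $B=\ell x$ on the line $x=\lambda t$, and $B_x>\ell$ to its right. In $K$, (S4) in Case I and (12) in Case II give

$$B_x=\ell+(1-\iota)\,\omega+o(\omega).\tag{17}$$

Together with (14) and (15), this yields

$$f_{B_x,C_x}(0)=\gamma\lambda\,(1-\theta)\,\omega+o(\omega).\tag{18}$$

Near the origin and for $t\le0$, also outside $K$, the formulas for $B_x$ and $C_x$ show that

$$|B_x-\ell|+|C_x-r|=O\big(\omega(|x|+|t|)\big).\tag{19}$$

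**The solution $R$.** Let $E=vx-f(v)t$ and $R=\min(C,E)$. By (ii) and Lemma 4.1, $R$ is a solution for $t\le0$. It is increasing in $x$. The curve $x=e(t)$ that separates $C$ from $E$ ends at the origin, and

$$\dot e=D(C_x,v)<f'(C_x)\le-\nu/2.$$

For $t<0$ this curve therefore lies to the right of $K$. Along it $R=E>0$, since $v>0$ and $f(v)>0$.

### 7.2. The data and the first collision

Let $\delta\ge0$ be small. For $-2\tau_0\le t<t_*$, let $V^\delta$ consist, from left to right, of the pieces

$$\Pi_a-\delta,\quad\Pi_b-\delta,\quad\Pi_d-\delta,\quad A,\quad C,\quad E,$$

separated by the five curves on which neighboring pieces agree.

These curves are correctly ordered. The first two are lines that end at $(x_*,t_*)$. For $\delta=0$ the third curve ends there too, and the three speeds satisfy

$$D(a,b)>f'(b)>D(b,d)>f'(d)>D(d,A_x)\ge\lambda/2.$$

In particular the third curve lies to the left of $K$. For $\delta>0$ it is displaced to the right by $O(\delta)$. The last two curves are $\xi$ and $e$. All five jumps are strict, so $V^\delta$ is a solution by Lemma 4.1.

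We now replace its initial value $V_0^\delta$ by one that is affine in $\delta$. Let $z_1<\dots<z_5$ be the initial positions of the curves for $\delta=0$. Then $|V_0^\delta-V_0^0|\le\delta$. Moreover, $V_0^\delta=V_0^0-\delta$ to the left of $z_3$, and $V_0^\delta=V_0^0$ to the right of $z_3+O(\delta)$.

In Case I, apply Lemma 4.2 at each $z_i$, with disjoint intervals $U_i'$, with $t_0=\tau_0$, and with $L=|b|+r+\eta+1$. This gives intervals $U_i$ and a common $\varepsilon$. Round off the corners of $V_0^0$ inside the $U_i$, by mollifying the positive part in $\max(P,Q)=Q+(P-Q)^+$ and likewise for minima. We obtain a smooth $Y_0$ with slopes in $[b,r+\eta]$ and $|Y_0-V_0^0|\le\varepsilon/2$.

Choose $0\le w\in C_c^\infty(U_3)$ with $\int w=1$, and put

$$Y_0^\delta=Y_0-\delta\int_x^\infty w,\qquad u_0=Y_0'.$$

For small $\delta$, the function $Y_0^\delta$ equals $V_0^\delta$ outside the $U_i$ and differs from it by at most $\varepsilon$. Applying Lemma 4.2 to one interval at a time, we see that both data give the same solution for $t\ge t_*$.

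In Case II we take $Y_0=V_0^0$, whose derivative is piecewise constant with at most six jumps. We use Lemma 4.2 only at $z_3$. For $w$ we take the characteristic function of a compact subinterval of $U_3$, divided by its length.

In both cases, let $V^\delta$ denote the solution for all later times. For $t\ge t_*$ we have

$$\int_x^\infty(y^\delta-y^0)(z,t)\,dz=V^0(x,t)-V^\delta(x,t).\tag{20}$$

### 7.3. The weak shock

From now on $\delta>0$. Put $G(t)=(B-A)(\xi(t),t)$ on $[t_*,0]$. Then $G(0)=0$, and by (i)

$$\dot G=(B_x-A_x)\big(\dot\xi-D(A_x,B_x)\big)<0\qquad\text{on }(t_*,0).$$

For small $\delta$ there is thus a unique $t_\delta=-\tau_\delta\in(t_*,0)$ with $G(t_\delta)=\delta$, and $\tau_\delta\to0$ as $\delta\to0$.

For $t_*\le t\le t_\delta$ we claim that

$$V^\delta=\begin{cases}B-\delta,&x\le\lambda t,\\ \max\big(\min(B-\delta,A),\,R\big),&x\ge\lambda t.\end{cases}\tag{21}$$

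At time $t_*$ this agrees with Section 7.2. Let $t_*<t<t_\delta$. On $[\lambda t,\xi(t)]$ the function $B-\delta-A$ increases strictly from $-\delta$ to $G(t)-\delta>0$. So the right-hand side of (21) consists of the pieces $B-\delta$, $A$, $C$, $E$, in this order, and it equals $B-\delta$ near the line $x=\lambda t$. The jump $(B_x,A_x)$ is admissible because $f$ is convex on $J_l$. The jumps at $\xi$ and $e$ are strict. Lemma 4.1 proves (21).

At $(\xi(t_\delta),t_\delta)$ the functions $B-\delta$, $A$ and $C$ have a common value $\mu$. Since $B$ decreases and $R$ increases in $x$,

$$V^\delta=\max(B-\delta,\,\mu,\,R)\qquad\text{at time }t_\delta.\tag{22}$$

We compute $\mu$. By (15) and (17), $\dot\xi=O(\omega)$ and $\dot G\sim-\lambda\omega$. By (10) and (16),

$$\frac d{dt}A(\xi(t),t)\sim\gamma\lambda\,\theta\omega.$$

Integrating from $t_\delta$ to $0$ with Lemma 5.1(c), we obtain

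$$\delta\sim\lambda\,\tau_\delta\,\omega(\tau_\delta),\qquad\mu\sim-\gamma\lambda\,\tau_\delta\,\theta(\tau_\delta)\,\omega(\tau_\delta).\tag{23}$$

In particular $\delta=o(\tau_\delta)$ and $\log\delta\sim\log\tau_\delta$. Hence

$$\mu=-\gamma\,\theta(\delta)\,\delta+o(\delta).\tag{24}$$

It remains to show that this value is carried into the later solution.

### 7.4. The splitting

We follow $V^\delta$ with a uniform error $o(\delta)$, in two stages.

**First stage.** For $t_\delta\le t\le0$ let $\zeta(t)$ be the root of $B-\delta=C$. Since $0\le G\le\delta$ on this interval, $\zeta-\xi=O(\delta)$. Hence there is $N$, independent of $\delta$, such that $(\zeta(t),t)\in K$ for

$$t_\delta\le t\le t':=-N\delta.$$

Note that $t_\delta<t'$ for small $\delta$. On this time interval consider

$$\tilde V=\max(B-\delta,\,\mu,\,R).$$

By (10) and (18), $C(\zeta(t),t)$ decreases strictly from the value $\mu$. For $t>t_\delta$ the function $\tilde V$ therefore equals $\mu$ on an interval of positive length. Since $\mu<0$ and $R>0$ along $e$, its pieces are $B-\delta$, $\mu$, $C$, $E$.

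The two ends of the constant piece lie within $O(\tau_\delta)$ of the origin. By (19), they carry jumps $(\ell+z,0)$ and $(0,r+z')$ with $z,z'=O(\omega(\tau_\delta))$. The chord of either jump has the form $\sigma u$ with $\sigma=O(\omega(\tau_\delta))$. By the monotonicity of $f(u)-\sigma u$ on $J_l$ and $J_r$, these intervals do not contribute to the defect. On $[d,r-\eta]$, (13) gives

$$\sigma u-f(u)\le\frac{\sigma^2}{4c}.$$

So both defects are $O(\omega(\tau_\delta)^2)$. By Lemma 4.1, (22) and (23),

$$\sup_x|V^\delta-\tilde V|(x,t')=O\big(\tau_\delta\,\omega(\tau_\delta)^2\big)=o(\delta).$$

**Second stage.** Put

$$\hat V=\max\big(B-\delta,\ \mu,\ \min(rx,E)\big).$$

At time $t'$ we have $\hat V=\tilde V+o(\delta)$ uniformly. To see this, take a large fixed $N'$. For $x\le-N'\delta$ both $C$ and $rx$ are below $\mu$. For $x\ge N'\delta$ both are above $E$. In between $C=rx+o(\delta)$, because $C$ has the gradient $(r,0)$ at the origin.

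Let

$$\hat x=\frac\mu r,\qquad\hat t=\frac{\hat x}{D(r,v)},\qquad\text{where }D(r,v)=-\frac{f(v)}{r-v}<0.$$

Then $0<\hat t=O(\delta)$. For $t'\le t<\hat t$ the function $\hat V$ consists of the pieces $B-\delta$, $\mu$, $rx$, $E$, separated at the positions

$$\frac{\mu+\delta}\ell+o(\delta)\ <\ \hat x\ <\ D(r,v)\,t.$$

The first inequality holds because, by (24),

$$\hat x-\frac{\mu+\delta}\ell=\frac{(1-\theta(\delta))\,\delta}{|\ell|}+o(\delta).$$

The first of the three jumps has defect $o(1)$, and the other two are admissible. The time interval has length $O(\delta)$. By Lemmas 4.1 and 2.1(b),

$$\sup_x|V^\delta-\hat V|(x,\hat t)=o(\delta).\tag{25}$$

### 7.5. The expansion of the state

At time $\hat t$ the piece $rx$ disappears, and

$$Z:=\hat V(\cdot,\hat t)=\max(B-\delta,\,\mu,\,E)(\cdot,\hat t).$$

This function is convex, with slopes in $[a,v]$. At $\hat x$ it has the value $\mu$ and the subdifferential $[0,v]$. Hence

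$$Z^*(p)\ge p\hat x-\mu,\qquad\text{with equality for }0\le p\le v.$$

Let $F(s)=\max_{a\le p\le v}(ps-f(p))$. By (S3) there is an interval $(s_1,s_2)$ around $f'(q)$ on which the maximizer $p(s)$ is unique, lies in $(0,v)$, and depends smoothly on $s$. Let

$$\Sigma=\{(x,t):\ t>0,\ s_1<x/t<s_2\}.$$

By (3), (25) and Lemma 2.1(b), we have locally uniformly in $\Sigma$

$$V^\delta(x,t)=\mu+(t-\hat t)\,F\Big(\frac{x-\hat x}{t-\hat t}\Big)+o(\delta).$$

Since $|V^\delta-V^0|\le\delta$, the limit $\delta\to0$ gives $V^0=tF(x/t)$. The gradient of this function is $(p,-f(p))$ with $p=p(x/t)$. Using (24), we find

$$V^0-V^\delta=-\mu+p\hat x-f(p)\hat t+o(\delta)=\Lambda\,\theta(\delta)\,\delta+o(\delta),$$

where

$$\Lambda=\frac1{r-\ell}\Big(r-p-(r-v)\frac{f(p)}{f(v)}\Big).$$

The tangent at $p$ lies below the graph of $f$ at $0$ and at $v$. The first fact gives $f'(p)\ge f(p)/p>0$, and the second then gives $f(v)>f(p)$. Since $p<v$, it follows that $\Lambda>0$. With (20) this proves (9).

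The function $\theta(\delta)$ has lower limit $\frac14$ and upper limit $\frac34$ as $\delta\downarrow0$. The supports of $(y^\delta-y^0)(\cdot,T)$ stay in a bounded set. This gives the assertion about $h$.

Finally, take a test function that increases from $0$ to $1$ inside the section of $\Sigma$ at time $T$, and returns to $0$ to the right of these supports. After an integration by parts, (9) shows that its pairing with $(y^\delta-y^0)(\cdot,T)/\delta$ is a positive constant times $\theta(\delta)$, up to $o(1)$. So there is no limit in $\mathcal D'(\mathbb R)$. □

## 8. EXAMPLES

### 8.1. A tracking problem with three breakpoints

Let

$$f(u)=\begin{cases}u+2,&u\le-2,\\ 2(u+2),&-2\le u\le-1,\\ -2u,&-1\le u\le0,\\ 0,&u\ge0.\end{cases}$$

Conditions (P1) and (P2) hold with $u_l=-2$, $\bar u=0$ and $u_r=2$. Take

$$g(u)=\tfrac12\big(u+\tfrac12\big)^2,\qquad H(\delta)=\delta\big(\tfrac12+\tfrac14\sin\log|\delta|\big).$$

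For the smooth functions $u_0$ and $w$ of Theorem 3.1, all large $T$ and a large interval $(x_1,x_2)$, formula (7) gives

$$I(u_0+\delta w)=I(u_0)+\tfrac14\,\delta\sin\log|\delta|$$

for small $|\delta|$. Along this line, strict local minima and maxima of the objective accumulate at $u_0$ from both sides.

### 8.2. Smooth fluxes

We prescribe the following values.

| | $b$ | $a$ | $u_l$ | $\bar u$ | $q$ | $v$ | $u_r$ |
|---|---|---|---|---|---|---|---|
| state | $-4$ | $-3$ | $-2$ | $0$ | $1$ | $2$ | $3$ |
| $f$ | $-4$ | $0$ | $0$ | $0$ | $1$ | $4$ | $0$ |
| $f'$ | $3$ | $5$ | $1$ | $0$ | $2$ | $-5$ | $-1$ |

If $f''(0)$ and $f''(1)$ are positive, conditions (S1)–(S3) follow from the inequalities

$$\begin{aligned}2(u+2)<f(u)&<4(u+3)&&\text{on }(-4,-3),\\ f(u)&>u+2&&\text{on }[-3,-2),\\ f(u)&>\max(0,\,2u-1)&&\text{on }(-2,2]\setminus\{0,1\},\\ 0<f(u)&<4(3-u)&&\text{on }(2,3).\end{aligned}$$

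Near each of the seven states $p$, take the affine function given by the table. Add $(u-p)^2$ for $p=-2,0,1$, and subtract it for $p=3$. These local choices satisfy the inequalities. Near every other point a suitable constant does. The inequalities are preserved under convex combinations, so a partition of unity gives a flux $f\in C_c^\infty(\mathbb R)$ with (S1)–(S4).

For Case II, define $f$ near $-2$ and $3$ by (12) instead, with $\lambda=\nu=1$ and $k=3/2$. These functions are smooth by Lemma 5.1(b), and they satisfy the same inequalities. This provides the flux in Theorem 3.3.

### 8.3. Proof of Corollary 3.4

Let $f$ satisfy (S1)–(S4), and perturb it slightly in $C^2$. Keep $b,a,\bar u,q,v$, and move $u_l$ and $u_r$ to the nearby transversal intersections of the new graph with its tangent at $\bar u$. Every contact between the graph and a line in (S1)–(S3) is either transversal or has nonzero second derivative. Hence all conditions persist, and the set is open. By Section 8.2, after an affine change of variable, it is nonempty. By the Weierstrass theorem it contains polynomials.

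Now let $f''$ have a zero. Cutting off $f''$ near this zero, we approximate $f$ in $C^2$ by a smooth $f_1$ that is affine on an interval $J\subset(m,M)$. Let $f_0$ be the first flux of Section 8.2, moved by an increasing affine change of variable so that its support lies in $J$. Conditions (S1)–(S4) are invariant under such changes, under multiplication by positive constants, and under addition of affine functions. Thus $f_1+\varepsilon f_0$ satisfies them for every $\varepsilon>0$. This proves density. By Theorem 3.2, none of these fluxes is regular.

For the converse we use a standard argument. If $f$ is convex, the Hopf–Lax formula [2] expresses $S_T(Y_0+\delta W)(x)$, where $W'=w$, as an infimum of affine functions of $\delta$. Its difference quotients are therefore monotone in $\delta$, and they are bounded by $\sup|W|$. They converge in $L^1_{\rm loc}$, so their $x$-derivatives converge in $\mathcal D'(\mathbb R)$. The concave case is symmetric. Hence the open set on which $f''$ has no zero consists of regular fluxes. □

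## 9. SUMMARY

The one-sided sensitivity calculus of [10] does not extend to arbitrary smooth controls for piecewise linear fluxes, nor to arbitrary piecewise constant controls for smooth fluxes. It also fails for some polynomial fluxes with smooth controls. Uniform convexity and uniform concavity are the only conditions on a smooth flux that guarantee weak one-sided derivatives and are stable in the $C^2$ norm.

The controls we construct are exceptional: $h$ is Lipschitz near $0$, so it is differentiable for almost every small $\delta$. The density in Corollary 3.4 refers to the $C^2$ norm only. Conditions (S1)–(S4) require several inflection points, and we have not determined the smallest number for which the failure occurs. All our constructions use flat functions, so they leave open the case in which both the flux and the data are analytic.
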